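# The Random Frequency Diverse Array Without a Grid: Uniform Recovery of a Nearly Linear Number of Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A random frequency diverse array (RFDA) with $N$ elements and $M$ carriers was originally guaranteed to recover on the order of $\sqrt{N/\ln(MN)}$ targets, all lying on a grid. This paper removes the grid and raises the target number to nearly linear in $N$. One random frequency assignment identifies every scene of $cN/\ln(MN)$ targets with distinct directions, however close the targets are. For polynomially bounded $M$, no decoder can improve this order. Allowing targets to share directions costs at most one more logarithm. Two convex methods are also analyzed. Gridless basis pursuit exactly recovers every separated scene of $cN/\ln^2(MN)$ targets. A nested Hankel completion needs no separation, and it estimates the tapered full-array data up to the noise level plus an exponentially small term. Each guarantee holds for all admissible scenes simultaneously.

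**Index Terms**—Frequency diverse array, off-grid compressive sensing, uniform recovery, Prony's method, zero patterns.

## I. Introduction

Frequency diversity lets an array measure range as well as direction. In the RFDA of Liu, Ruan, Wang, and Nehorai [1], each of $N$ elements draws one of $M$ carriers at random. Their recovery guarantee [1, Theorem 2] states that, with probability at least $1-\epsilon$, basis pursuit (BP) reconstructs any $K$ targets on the $N\times M$ direction-range grid if

$$K\le \frac12\left(1+\sqrt{\frac{N}{\ln(MN-N)-\ln\epsilon}}\right).\tag{1}$$

This result has two limitations. The target number grows only as a square root, and physical targets do not lie on a grid.

On the grid, much more is now known. Huang *et al.* [2] studied the same matrix for frequency agile radar. They obtained a bound of the order (1), and showed that $N/2$ targets are identifiable when the carriers have a continuous distribution. For independently selected rows of an $L\times L$ Fourier matrix, Burstein, Iosevich, and Krause [3] proved uniform recovery from $O(K\ln(2K)\ln(2eL/K))$ rows, improving on Haviv and Regev [4]. For random supports, linear sparsity is possible at a fixed sampling ratio [5].

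Off the grid, total variation minimization recovers separated targets from complete low-pass data [6]. Nearly linear bounds for random samples appear in [7]–[9], and for Hankel completion under an incoherence condition in [10]. These bounds concern one scene, fixed before the samples are drawn. A uniform guarantee like (1) is available for separated targets with on the order of $K^2$ random samples and a nonconvex decoder [11]. Without separation, there are approximation results for a fixed signal with polynomially many samples [12], and exact results for specially designed sampling sets [13], [14]. We know of no earlier uniform off-grid guarantee for randomly sampled discrete Fourier data with a nearly linear number of targets.

Our contributions are listed below, with $\epsilon$ fixed for brevity.

1. We prove that $N\ge CK\ln(MN)$ elements identify all scenes of $K$ targets with distinct directions, with no grid and no separation. If up to $\kappa\le M/2$ targets share a direction, the cost is a factor $\ln(2\kappa)$ (Theorem 1).

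2. We prove that every decoder needs $N\ge K\log_2K$ (Theorem 2). For distinct directions and polynomially bounded $M$, the off-grid capacity therefore has the exact order $N/\ln N$.

3. We prove that gridless BP recovers all separated scenes exactly, and stably in noise, when $N\ge CK\ln^2(MN)$ (Theorem 3).

4. We give a convex program that needs no separation. When $N\ge CR^2K\ln^2(MN)$, its error is a constant times the noise level plus a relative term $2^{-R}$ (Theorem 4).

Section II sets up the model and Section III describes the two convex methods. The guarantees are proved in Section IV, and Section V concludes.

*Notations*: $[N]=\{0,\dots,N-1\}$ and $\mathbb T=\mathbb R/\mathbb Z$. For $q\in\mathbb T$, $|q|$ is the distance to zero. The letters $C,c$ denote positive absolute constants that may change between occurrences. The total variation norm of a measure is $\|\cdot\|_1$. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. For a scalar, $a^\dagger=1/a$ if $a\ne0$, and $0^\dagger=0$.

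## II. Signal Model

We keep the narrowband model and the discrete uniform carriers of [1], with $N,M\ge2$. Let $f_c$, $\Delta f$, $d_0$, and $c_0$ be the center frequency, frequency increment, element spacing, and propagation speed. A target at direction $\theta$ and range $r_0$ has normalized coordinates

$$q=2f_cd_0\sin\theta/c_0,\qquad p=2\Delta f\,r_0/c_0,$$

both taken modulo one. A *scene* is a measure $x=\sum_k a_k\delta_{(q_k,p_k)}$ on $\mathbb T^2$ with complex amplitudes.

Let $\mathcal B=[N]\times[M]$ and $L=MN$. The *full data* of a measure $x$ are

$$f_x(n,m)=\int e^{-j2\pi(nq+mp)}\,dx(q,p),\qquad (n,m)\in\mathcal B .$$

They would be observed if every element used every carrier. We call $f_x(\cdot,m)$ the $m$th row. After constant phases are absorbed into the amplitudes, the RFDA observes

$$y_n=f_x(n,m_n)+v_n,\qquad n\in[N],$$

where the $m_n$ are independent and uniform on $[M]$, and the noise satisfies $N^{-1}\sum_n|v_n|^2\le\sigma^2$. The grid of [1] consists of the points $(k/N,i/M)$.

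**Definition 1:** For $1\le\kappa\le K$, $\mathcal S(K,\kappa)$ is the set of scenes with at most $K$ targets, of which at most $\kappa$ have the same direction $q$. A scene is *$\Delta$-separated* if its targets have pairwise distance at least $\Delta$ in the metric

$$d\big((q,p),(q',p')\big)=\max\{N|q-q'|,\ M|p-p'|\}.$$

Thus $\mathcal S(K,K)$ contains all scenes of at most $K$ targets, and $d$ counts resolution cells.

Let $\mathcal T$ be the space of trigonometric polynomials $P_b(q,p)=\sum_{\mathcal B}b(n,m)e^{-j2\pi(nq+mp)}$, with $\|P\|_{\mathcal T}^2=L\int_{\mathbb T^2}|P|^2$. For $f\in\mathbb C^{\mathcal B}$, define

$$\|f\|^2=\frac1L\sum_{\mathcal B}|f|^2,\qquad \|f\|_{\mathbf m}^2=\frac1N\sum_n|f(n,m_n)|^2,\qquad \|f\|_{\mathcal A}=\sup_{\|P_b\|_\infty\le1}\Big|\sum_{\mathcal B}bf\Big|.$$

For every measure $h$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\int P_b\,dh=\sum_{\mathcal B}bf_h,\qquad \Big|\int P\,dh\Big|\le\|P\|_{\mathcal T}\|f_h\|.\tag{2}$$

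## III. Signal Processing Methods

### A. Gridless Basis Pursuit

The continuous form of BP [6], [7] minimizes over all complex measures on $\mathbb T^2$:

$$\min_{x'}\|x'\|_1\quad\text{subject to}\quad\frac1N\sum_n|f_{x'}(n,m_n)-y_n|^2\le\sigma^2.\tag{3}$$

### B. Nested Hankel Completion

For closely spaced targets we modify the Hankel completion of [10], replacing its single matrix by a weighted nested family.

Fix an integer $R\ge1$, and put $\alpha=\lfloor N/(4R)\rfloor$ and $\beta=\lfloor M/(4R)\rfloor$. For $0\le r\le R$, form the box $\mathcal B_r$ by deleting $(R-r)\alpha$ indices from each end of $[N]$ and $(R-r)\beta$ from each end of $[M]$. Then $\mathcal B_R=\mathcal B$, and $\mathcal B_0$ keeps at least half of each side.

If $\mathcal B_r$ has sides $N_r,M_r$ and lowest corner $o_r$, define

$$\mathcal H_r(g)=[g(o_r+u+u')]_{u,u'},$$

where $u\in[\lceil N_r/2\rceil]\times[\lceil M_r/2\rceil]$ and $u'\in[\lfloor N_r/2\rfloor+1]\times[\lfloor M_r/2\rfloor+1]$. The entry $g(o_r+(a,b))$ occurs in this matrix

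$$\ell_r(o_r+(a,b))=\min(a+1,N_r-a)\,\min(b+1,M_r-b)\tag{4}$$

times. Set $\ell_r=0$ outside $\mathcal B_r$. The method is the semidefinite program

$$\min_{g\in\mathbb C^{\mathcal B}}\sum_{r=0}^R2^{-r}\|\mathcal H_r(g)\|_*\quad\text{subject to}\quad\frac1N\sum_n|g(n,m_n)-y_n|^2\le\sigma^2.\tag{5}$$

Its solution $\hat g$ is multiplied by the triangular taper $w=\ell_0/L$, whose peak is at least $1/16$. The Fourier transform of $w\hat g$ estimates the tapered matched-filter image of the full data, which has no random sidelobes.

## IV. Performance Analysis

### A. Exact Identification Without Separation

Two scenes are confused when the samples miss the support $E$ of the difference of their full data. A small $E$ is easy to miss, so we must show that few small supports exist. The key observation is that the difference can be rebuilt from windows of total area $O(K)$, and that these windows can be placed where $E$ is sparse. Only $O(K|E|/L)$ nonzero numbers then describe it.

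Combining a sparse description with a count of zero patterns follows the minrank argument of Golovnev, Regev, and Weinstein [15]. The count adapts the linear independence proof of Rónyai, Babai, and Ganapathy [16].

**Definition 2:** A *step of size $D$* is a map $u\mapsto P(u,u^\dagger)$ between lists of at most $D$ complex numbers. Here $P$ is a fixed polynomial map of degree at most $D$, and $\dagger$ acts entrywise.

**Lemma 1:** Let $F$ be a composition of $T$ steps of size $D$, defined on $\mathbb C^r$. Then the vectors $F(u)$ have at most $(D+1)^{(2T+2)r}$ different supports.

**Proof:** The *signature* of $u$ records, in order, which entries vanish in each of the $T+1$ successive lists. It suffices to count signatures.

Given the signature of the lists before the $t$th, we claim that the entries of the $t$th list are $A_i(u)/B(u)$, with $B(u)\neq0$. The polynomials $A_i,B$ depend only on that partial signature and have degree at most $d_t=(D(D+1))^t$.

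This is clear for $t=0$. For the induction, put the entries of list $t$ and their daggers over the common denominator $B\prod A_i$, where the product runs over the nonzero entries. All degrees are then at most $(D+1)d_t$. Applying $P$ multiplies this bound by at most $D$, which proves the claim.

For each signature $s$ that occurs, choose an input $u_s$ having it. Let $Q_s$ be the product of the numerators of all nonzero entries in all lists. Then $Q_s(u_s)\ne0$, and

$$\deg Q_s\le D\sum_{t=0}^Td_t<(D+1)^{2T+2}.$$

Suppose that, at the first place where $s$ and $s'$ differ, $s$ has a nonzero entry and $s'$ has a zero. The numerator at that place is the same polynomial for both signatures, so $Q_s(u_{s'})=0$. In lexicographic order, the matrix $[Q_s(u_{s'})]$ is therefore triangular with nonzero diagonal.

Hence the $Q_s$ are linearly independent. They lie in a space of dimension at most $(D+1)^{(2T+2)r}$. $\square$

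The next lemma is a staged Prony method, related to the multivariate reconstructions in [13], [14]. We need its windows to be freely movable and its algebraic depth to be small.

**Lemma 2:** Let $N\ge4K$, and let $J$ be the least integer with $2^{J-1}\ge\min(2\kappa,M)$. There is a family of at most $L^{CJ}$ pairs $(W,F)$ with the following properties.

1. $W\subset\mathcal B$, and $F:\mathbb C^W\to\mathbb C^{\mathcal B}$ is a composition of at most $CJ$ steps of size $L^C$, with $F(0)=0$.
2. For each $f=f_x-f_{x'}$ with $x,x'\in\mathcal S(K,\kappa)$, some pair satisfies

$$F(f|_W)=f,\qquad |W\cap\operatorname{supp}f|\le\frac{128K}{L}\,|\operatorname{supp}f|.\tag{6}$$

**Proof:** *Part 1: a formula in one variable.* For a sequence $g$, write

$$\mathbf H_k[g]=[g(a+a')]_{a,a'\in[k]},\qquad \mathbf H_k'[g]=[g(a+a'+1)]_{a,a'\in[k]},\qquad D_k=\det\mathbf H_k[g].$$

Suppose $g(l)=\sum_z\gamma_zz^l$ has exactly $k$ terms. With the Vandermonde matrix $\mathbf V=[z^a]_{a,z}$, we have

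$$\mathbf H_k=\mathbf V\operatorname{diag}(\gamma_z)\mathbf V^T,\qquad \mathbf H_k'\mathbf H_k^{-1}=\mathbf V\operatorname{diag}(z)\mathbf V^{-1}.\tag{7}$$

Also $D_k\ne0$, and $D_h=0$ for $h>k$. Consequently, every sum of at most $b$ exponentials satisfies, for $l\ge0$,

$$g(l)=\sum_{k=1}^bD_kD_k^\dagger\Big(\prod_{h=k+1}^b(1-D_hD_h^\dagger)\Big)\Big[\big(D_k^\dagger\mathbf H_k'\operatorname{adj}\mathbf H_k\big)^l\mathbf H_k\Big]_{0,0}.\tag{8}$$

The right side is a polynomial of degree $O(b^2+bl)$ in $g(0),\dots,g(2b-1)$ and $D_1^\dagger,\dots,D_b^\dagger$. It is defined for all inputs and vanishes at zero. After a shift or a reversal of the index, it extends such a sum from any $2b$ consecutive values in either direction.

*Part 2: the windows.* Group the terms of $f$ by direction:

$$f(n,m)=\sum_zz^ng_z(m).$$

Here $g_z$ has $\nu_z$ terms, with $1\le\nu_z\le2\kappa$ and $\sum_z\nu_z\le2K$. Let $\lambda_i=\#\{z:\nu_z>2^{i-1}\}$ and $E=\operatorname{supp}f$.

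For $1\le A\le N$ and $1\le B\le M$, the box $\mathcal B$ contains at least $L/(4AB)$ disjoint $A\times B$ rectangles. One of them holds at most $4AB|E|/L$ points of $E$. For $0\le i<J$, choose such a rectangle $W_i$ with

$$A=2\lambda_i,\qquad B=\min(2^{i+1},M),$$

and let $I_i$ be its set of rows. If $\lambda_i=0$, take $W_i$ empty and $I_i=[B]$. Put $I_J=[M]$ and $W=\bigcup_{i<J}W_i$.

The total area of the rectangles is at most

$$4\sum_i2^i\lambda_i=4\sum_z\ \sum_{i\ge0:\,2^i<2\nu_z}2^i\le16\sum_z\nu_z\le32K.$$

This gives the inequality in (6).

*Part 3: the stages.* Stage $i$ computes the rows of $f$ indexed by $I_i$. We stop as soon as $I_i=[M]$. Every row has at most $\lambda_0$ terms, so stage $0$ applies (8) to the rows of $W_0$.

At a stage $i\ge1$, we know $2b$ consecutive rows $I=I_{i-1}$, where $b=2^{i-1}$. Call $z$ *light* if $\nu_z\le b$. In Part 4 we compute from these rows a prediction

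$$\tilde f(n,m)=\sum_zz^n\tilde g_z(m),\qquad \tilde g_z=g_z\ \text{ for every light }z,\tag{9}$$

which involves only directions of $f$. Each row of $f-\tilde f$ then has at most $\lambda_i$ terms. Formula (8) recovers its rows in $I_i$ from $W_i$, and adding $\tilde f$ completes the stage.

If stage $J$ is reached, then $2^J<M$, so $2^{J-1}\ge2\kappa$. All directions are then light, and $f=\tilde f$ without a window.

*Part 4: prediction without computing the directions.* Let $Z$ be the set of directions for which $g_z$ does not vanish identically on $I$, and let $k=|Z|$. Every light direction belongs to $Z$. If $k=0$, take $\tilde f=0$.

Otherwise, choose an integer $0\le\xi\le L$ such that

$$\gamma_z:=\sum_{m\in I}\xi^{\,m-\min I}g_z(m)\ne0\qquad\text{for all }z\in Z.$$

This is possible because fewer than $2KM\le L$ values are excluded. The known sequence $u(n)=\sum_{m\in I}\xi^{\,m-\min I}f(n,m)$ has exactly $k$ terms. By (7), for $m\in I$,

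$$\mathbf T:=\mathbf H_k'[u]\,\mathbf H_k[u]^{-1}=\mathbf V\operatorname{diag}(z)\mathbf V^{-1},$$

$$\mathbf G_m:=\mathbf H_k[f(\cdot,m)]\,\mathbf H_k[u]^{-1}=\mathbf V\operatorname{diag}\big(g_z(m)/\gamma_z\big)\mathbf V^{-1}.$$

The inverse is computed as the adjugate times the dagger of the determinant.

Substitute the commuting matrices $\mathbf G_m$, $m\in I$, for the $2b$ scalar inputs of (8), with $\dagger$ acting on eigenvalues. This gives matrices $\tilde{\mathbf G}_m$ for all $m\in[M]$, again diagonalized by $\mathbf V$. The eigenvalue belonging to a light direction $z$ is $g_z(m)/\gamma_z$. Hence

$$\tilde f(n,m)=\big[\mathbf T^n\tilde{\mathbf G}_m\mathbf H_k[u]\big]_{0,0}$$

satisfies (9).

It remains to express the dagger of a diagonalizable matrix $\mathbf G$ by steps. Write $\det(t\mathbf I-\mathbf G)=\sum_h\chi_ht^h$, and let $h$ be the least index with $\chi_h\ne0$. The polynomial

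$$Q_h(t)=-\chi_h^\dagger\sum_{a>h}\chi_at^{a-h-1}$$

equals $1/t$ at each nonzero eigenvalue. Therefore

$$\mathbf G^\dagger=\sum_h\Big(\prod_{a<h}(1-\chi_a\chi_a^\dagger)\Big)\,\mathbf G\,Q_h(\mathbf G)^2,$$

since only the least such $h$ contributes. This takes two steps: one for the coefficients $\chi_h$, and one for the formula.

*Part 5: complexity.* Carrying earlier data along, a stage computes the following lists in turn:

1. $u$ and $\det\mathbf H_k[u]$;
2. $\mathbf T$ and the $\mathbf G_m$;
3. the matrix-valued determinants in (8) and their characteristic polynomials;
4. their daggers;
5. $\tilde f$;
6. the residual on $W_i$ and the Hankel determinants of its rows;
7. the completed rows.

Each is one step of size $L^C$. The map $F$ is fixed by the rectangles, the intervals $I_i$, and the integers $k,\xi$ of each stage. There are at most $L^{CJ}$ such choices. Every stage maps zero data to zero rows, so $F(0)=0$. $\square$

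**Theorem 1:** Let $0<\epsilon<1$, and suppose

$$N\ge CK\Big[\ln\big(2\min(\kappa,M)\big)\ln(MN)+\ln\frac1\epsilon\Big].\tag{10}$$

With probability at least $1-\epsilon$, any two scenes in $\mathcal S(K,\kappa)$ with the same noiseless observations have the same full data. If $2\kappa\le M$, the two scenes are equal.

**Proof:** Attach to each nonzero $f=f_x-f_{x'}$ a pair from Lemma 2. Let $E=\operatorname{supp}f$ and $r=|W\cap E|$. Since $F(0)=0$, we have $r\ge1$. Let $\mathcal E_r$ be the family of supports that arise with a given $r$. This family does not depend on the carriers.

There are at most $L^{CJ}$ pairs, and at most $L^r$ choices of $W\cap E$. Once these are fixed, $f$ is computed from $r$ numbers by $CJ$ steps of size $L^C$. Lemma 1 gives $|\mathcal E_r|\le L^{CJr}$.

By (6), the samples miss a fixed $E\in\mathcal E_r$ with probability

$$\prod_n\Big(1-\frac{\#\{m:(n,m)\in E\}}{M}\Big)\le e^{-|E|/M}\le e^{-rN/(128K)}.$$

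Since $J\le C\ln(2\min(\kappa,M))$, condition (10) bounds the probability that some support is missed by

$$\sum_{r\ge1}\big(L^{CJ}e^{-N/(128K)}\big)^r\le\sum_{r\ge1}(\epsilon/2)^r\le\epsilon .$$

Finally, suppose $f_x=f_{x'}$ on $\mathcal B$. There are at most $2K\le N$ directions, so every $g_z$ vanishes on $[M]$ by the Vandermonde determinant. If $2\kappa\le M$, the same argument in $m$ gives $x=x'$. $\square$

*Remark*: The condition $2\kappa\le M$ is necessary even with full data, because the responses of any $M+1$ targets in one direction are linearly dependent.

### B. A Limit for Every Decoder

The converse is a Dirac comb and coupon collector argument. Off the grid, combs of every period are available, so no divisibility condition on $N$ or $M$ is needed.

**Theorem 2:** Let $2\le K\le N/2$. With probability at least

$$\max\Big\{1-\frac{2^{N/K}}{2K},\ 2^{-N/K}\Big\},$$

there are two $(N/K)$-separated scenes in $\mathcal S(K,1)$ with different full data and the same noiseless observations. Thus uniform recovery with failure probability $\epsilon\le1/2$ requires

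$$N\ge K\max\{\log_2K,\ \log_2(1/\epsilon)\}.$$

**Proof:** Let $X$ be the number of residues modulo $2K$ taken by none of the numbers $n+m_n$. Put $\pi_{n,s}=\Pr\{n+m_n\equiv s\}$. Then

$$\pi_{n,s}\le\frac{\lceil M/(2K)\rceil}{M}\le\frac12,\qquad \sum_{n,s}\pi_{n,s}=N.$$

Using $1-t\ge4^{-t}$ on $[0,1/2]$ and then Jensen's inequality,

$$\mathbb EX=\sum_s\prod_n(1-\pi_{n,s})\ge2K\,2^{-N/K}.$$

As $X\le2K$, this gives $\Pr\{X>0\}\ge2^{-N/K}$.

The events that two different residues are missed are negatively correlated, because $1-a-b\le(1-a)(1-b)$. Hence $\operatorname{Var}X\le\mathbb EX$, and Chebyshev's inequality gives $\Pr\{X=0\}\le2^{N/K}/(2K)$.

Suppose the residue $s$ is missed. Place the amplitude $e^{j\pi ks/K}$ at $(k/(2K),k/(2K))$ for each $k\in[2K]$. The full data equal $2K$ where $n+m\equiv s$, and zero elsewhere. They are not identically zero on $\mathcal B$, but they vanish on all samples. Take for $x$ the terms with even $k$, and for $x'$ the negatives of the terms with odd $k$. $\square$

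**Corollary 1:** Fix $A\geq1$ and $\kappa\ge1$, and let $2\kappa\le M\le N^A$. With probability tending to one as $N\to\infty$, the largest $K$ for which the RFDA identifies all of $\mathcal S(K,\kappa)$ lies between $c_{A,\kappa}N/\ln N$ and $N/\ln N$.

**Proof:** Apply Theorem 1 with $\epsilon=1/N$. Apply Theorem 2 with $K=\lceil N/\ln N\rceil$, for which $2^{N/K}/K\le N^{\ln2-1}\ln N\to0$. $\square$

### C. Guarantee for Gridless Basis Pursuit

From now on, put $\Lambda=\ln^2(MN)+\ln(1/\epsilon)$. The first lemma below adapts the entropic descent of [3] to one sample per element. The second uses the kernel interpolation method of [6].

**Lemma 3:** With probability at least $1-\epsilon$, every $f\in\mathbb C^{\mathcal B}$ satisfies

$$\|f\|\le10\|f\|_{\mathbf m}+\gamma\|f\|_{\mathcal A},\qquad \gamma=C\sqrt{\Lambda/N}.\tag{11}$$

**Proof:** See Appendix A. $\square$

**Lemma 4:** There is an absolute constant $\Delta_0$ with the following property. Let $t_1,\dots,t_K\in\mathbb T^2$ be $\Delta_0$-separated, and put $\rho(t)=\min\{1,\min_id(t,t_i)\}^2$.

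1. For any unimodular $\omega_1,\dots,\omega_K$, there is $\eta\in\mathcal T$ with $\eta(t_i)=\omega_i$, $|\eta|\le1-c\rho$, and $\|\eta\|_{\mathcal T}\le C\sqrt K$.
2. For any $P\in\mathcal T$ with $\|P\|_\infty\le1$, there is $\tilde P\in\mathcal T$ with $|P-\tilde P|\le C\rho$ and $\|\tilde P\|_{\mathcal T}\le C\sqrt K$.

**Proof:** See Appendix B. $\square$

In [7]–[9], a random certificate is built for each scene. Here the certificate is deterministic, and randomness enters only through the single event (11). This is what makes the result uniform.

**Theorem 3:** Suppose $N\ge CK\Lambda$. With probability at least $1-\epsilon$, the following holds for all $\Delta_0$-separated scenes $x$ of at most $K$ targets and all admissible noise vectors. Every solution $\hat x$ of (3) satisfies

$$\|f_{\hat x}-f_x\|\le40\sigma,\qquad \int\rho\,d|\hat x|\le C\sqrt K\sigma,$$

where $\rho$ is defined by the targets of $x$. If $\sigma=0$, then $\hat x=x$.

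**Proof:** Work on the event (11), and let $h=\hat x-x$. Take $\eta$ from Lemma 4 with $\omega_i=\bar a_i/|a_i|$. By (2),

$$\|x\|_1=\int\eta\,d\hat x-\int\eta\,dh\le\|\hat x\|_1-c\int\rho\,d|\hat x|+C\sqrt K\|f_h\|.$$

Since $\|\hat x\|_1\le\|x\|_1$ and $\rho$ vanishes at the targets,

$$\int\rho\,d|h|=\int\rho\,d|\hat x|\le C\sqrt K\|f_h\|.\tag{12}$$

Now let $P\in\mathcal T$ with $\|P\|_\infty\le1$, and take $\tilde P$ from Lemma 4. Then

$$\Big|\int P\,dh\Big|\le\|\tilde P\|_{\mathcal T}\|f_h\|+C\int\rho\,d|h|\le C\sqrt K\|f_h\|.$$

Hence $\|f_h\|_{\mathcal A}\le C\sqrt K\|f_h\|$. Both measures are feasible, so $\|f_h\|_{\mathbf m}\le2\sigma$. By (11) and the assumption on $N$,

$$\|f_h\|\le20\sigma+\tfrac12\|f_h\|.$$

Together with (12), this proves both bounds.

If $\sigma=0$, then $f_h=0$, and (12) shows that $h$ is supported on the targets. Apply Lemma 4 with the conjugate phases of $h$. By (2), $\|h\|_1=\int\eta\,dh=0$. $\square$

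*Remark*: If the scene and the program (3) are both restricted to the grid, as in [1], no separation is needed. Optimality and Parseval's identity give $\|f_h\|_{\mathcal A}\le\|h\|_1\le2\sqrt K\|f_h\|$, and (11) applies as above. So (1) may be replaced by $K\le cN/\Lambda$. This on-grid consequence is the expected analogue of [3], and we do not claim it as new.

### D. Guarantee for Nested Hankel Completion

**Theorem 4:** Suppose $N\ge CR^2K\Lambda$. With probability at least $1-\epsilon$, for all scenes $x$ of at most $K$ targets at arbitrary positions and all admissible noise vectors, every solution of (5) satisfies

$$\|w(\hat g-f_x)\|\le40\sigma+2^{-R}\|x\|_1 .$$

**Proof:** Work on the event (11). The assumption ensures that $32R\sqrt K\gamma\le1$. Put $h=\hat g-f_x$, $\mathbf X_r=\mathcal H_r(f_x)$, and $\mathbf Z_r=\mathcal H_r(h)$. Each target contributes a rank-one matrix, so $\operatorname{rank}\mathbf X_r\le K$ and $\|\mathbf X_R\|_*\le L\|x\|_1$.

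For any $b$, we have $\sum_{\mathcal B}b\,\ell_rh=\operatorname{tr}(\mathcal H_r(b)^T\mathbf Z_r)$. Up to reindexing, $\mathcal H_r(b)$ is a submatrix of convolution by $b$, so its operator norm is at most $\|P_b\|_\infty$. Therefore $\|\ell_rh\|_{\mathcal A}\le\|\mathbf Z_r\|_*$. As $\ell_r\le L$ and $\|h\|_{\mathbf m}\le2\sigma$, inequality (11) gives

$$\|\ell_rh\|\le20L\sigma+\gamma\|\mathbf Z_r\|_*.\tag{13}$$

On $\mathcal B_r$, passing from $r$ to $r+1$ adds $\alpha$ and $\beta$ to the two factors in (4). Since $(t+\alpha)^2\ge(1+\alpha)t$ for $t\ge1$,

$$\ell_{r+1}^2\ge(1+\alpha)(1+\beta)\ell_r\ge\frac{L}{16R^2}\,\ell_r .$$

Using $\|\mathbf Z_r\|_F^2=\sum_{\mathcal B}\ell_r|h|^2$ and (13), we obtain, for $r<R$,

$$\|\mathbf Z_r\|_F\le4R\|\ell_{r+1}h\|\le4R\big(20L\sigma+\gamma\|\mathbf Z_{r+1}\|_*\big).\tag{14}$$

Mirsky's inequality [17] states that $\|\mathbf X+\mathbf Z\|_*\ge\sum_i|s_i(\mathbf X)-s_i(\mathbf Z)|$, where the $s_i$ are the decreasingly ordered singular values. As $\operatorname{rank}\mathbf X_r\le K$, it implies

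$$\|\mathbf X_r+\mathbf Z_r\|_*\ge\|\mathbf X_r\|_*+\|\mathbf Z_r\|_*-2\sqrt K\|\mathbf Z_r\|_F .$$

Use this for $r<R$, and the triangle inequality for $r=R$. With $\Sigma=\sum_r2^{-r}\|\mathbf Z_r\|_*$, the optimality of $\hat g$ and (14) yield

$$\begin{aligned}\Sigma&\le2\sqrt K\sum_{r<R}2^{-r}\|\mathbf Z_r\|_F+2^{1-R}L\|x\|_1\\&\le320R\sqrt KL\sigma+16R\sqrt K\gamma\,\Sigma+2^{1-R}L\|x\|_1 .\end{aligned}$$

The coefficient of $\Sigma$ on the right is at most $1/2$. Hence $\gamma\Sigma\le20L\sigma+2^{-R}L\|x\|_1$. Insert this in (13) with $r=0$, and divide by $L$. $\square$

For example, let $M\le N$, $\epsilon=1/N$, and $R=\lceil10\log_2N\rceil$. Then $cN/\ln^4N$ arbitrarily placed targets are allowed, and the second error term is at most $N^{-10}\|x\|_1$.

## V. Conclusion

Neither the grid nor the square root in (1) is inherent to the RFDA. For polynomially many carriers and a bounded number of targets per direction, the number of uniformly identifiable off-grid targets has the exact order $N/\ln N$. Gridless BP comes within one logarithm of this limit for separated scenes, and nested Hankel completion gives a stable estimate without separation.

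Some gaps remain. We do not know whether the factor $\ln(2\min(\kappa,M))$ in Theorem 1, or the second logarithm in Theorem 3, is necessary. Theorem 1 does not supply an efficient exact decoder. The constants have not been optimized, so the improvement over (1) in the number of targets is asymptotic.

## Appendix A: Proof of Lemma 3

*A finite dictionary.* Call $\omega e^{-j2\pi(nq+mp)}$ an *atom* if $\omega\in\{\pm1,\pm j\}$ and $(q,p)$ lies on the uniform $16N\times16M$ grid. There are $G=1024L$ atoms.

By Bernstein's inequality, $|P_b|\ge(1-\pi/8)\|P_b\|_\infty$ at some point of this grid. So some atom $a$ satisfies $\Re\sum_{\mathcal B}ba\ge\|P_b\|_\infty/3$. By the separating hyperplane theorem, every $f$ with $\|f\|_{\mathcal A}\le1/3$ is the mean of a probability distribution $\mu$ on the atoms. By homogeneity, it suffices to treat $\|f\|_{\mathcal A}=1/3$.

*Descent.* Start with the uniform distribution $\nu$ on the atoms, and let $g$ denote its current mean. Process the levels $\tau_i=2^{-i}$, for $1\le i\le I=\lceil\log_2N\rceil$, in order.

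At level $i$, while some $u\in\mathcal B$ has $|f(u)-g(u)|>\tau_i$, choose $\omega\in\{\pm1,\pm j\}$ such that

$$\Re\,\omega(f(u)-g(u))>\delta:=\tau_i/\sqrt2 .$$

Multiply $\nu(a)$ by $e^{\delta\Re\,\omega a(u)}$ and normalize. By Hoeffding's lemma, the logarithm of the normalizing constant is at most $\delta\Re\,\omega g(u)+\delta^2/2$. Thus the relative entropy $D(\mu\|\nu)$ drops by at least $\delta^2/2=\tau_i^2/4$.

This entropy is initially at most $\ln G$ and stays nonnegative. If $T_i$ updates occur at level $i$ and $S_i=T_1+\dots+T_i$, it follows that

$$\sum_i\tau_i^2S_i\le\frac43\sum_i\tau_i^2T_i\le\frac{16}3\ln G.\tag{15}$$

At the end of level $i$, put $E_i=\{|g|>2\tau_i\}$. Then

$$\{|f|>3\tau_i\}\subset E_i\subset\{|f|>\tau_i\}.\tag{16}$$

The set $E_i$ is determined by $i$ and a word of length $S_i$ recording the level, position, and phase of each update. The alphabet has $Q=4LI$ letters.

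*Union bound.* For a fixed $E\subset\mathcal B$, let $X(E)$ be the number of samples in $E$. Independence gives $\mathbb Ee^{-X(E)}\le e^{-|E|/(2M)}$. Hence

$$\Pr\{|E|/M>2X(E)+2t\}\le e^{-t}.$$

For level $i$ and a word of length $S$, take $t=S\ln(2Q)+i+\ln(2/\epsilon)$. The failure probabilities, summed over all levels and words, total less than $\epsilon$. Outside this event, for every $f$ and $i$,

$$\frac{|E_i|}L\le\frac2N\Big(X(E_i)+S_i\ln(2Q)+i+\ln\frac2\epsilon\Big).\tag{17}$$

Since $|f|\le1$, relation (16) gives the pointwise bounds

$$|f|^2\le9\tau_I^2+36\sum_i\tau_i^2\mathbf 1_{E_i},\qquad \sum_i\tau_i^2\mathbf 1_{E_i}\le\frac43|f|^2 .$$

Average the first over $\mathcal B$ and apply (17). Then use the second on the samples, together with (15). The result is $\|f\|^2\le96\|f\|_{\mathbf m}^2+C\Lambda/N$, which implies (11). $\square$

## Appendix B: Proof of Lemma 4

*The kernel.* Fix a smooth function $\phi\geq0$ on $\mathbb R$ that is positive exactly on $(0,1)$. For $U\in\{N,M\}$, let $w_U(l)$ be the probability weights proportional to $\phi((l+\frac12)/U)$, and set

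$$\psi_U(q)=\sum_{l\in[U]}w_U(l)e^{-j2\pi lq}.$$

Three summations by parts give $U^{-a}|\psi_U^{(a)}(q)|\le C(1+U|q|)^{-3}$ for $0\le a\le3$.

Moreover, $w_U\ge c/U$ on a block of $U'\ge\max(2,U/2)$ consecutive indices. So the variance of $l/U$ under $w_U$ is at least $c$. Keeping only this block in the identity

$$1-|\psi_U(q)|^2=\sum_{l,l'}w_U(l)w_U(l')\big(1-\cos2\pi(l-l')q\big)$$

also shows that

$$1-|\psi_U(q)|^2\ge c\Big(1-\Big|\frac{\sin\pi U'q}{U'\sin\pi q}\Big|^2\Big)\ge c\min(1,U|q|)^2 .$$

Let $\psi(q,p)=\psi_N(q)\psi_M(p)$, $\partial_1=N^{-1}\partial_q$, and $\partial_2=M^{-1}\partial_p$. For an absolute $c_1>0$,

$$|\psi(t)|\le1-c_1\min\{1,d(t,0)\}^2.\tag{18}$$

All scaled derivatives of $\psi$ of order at most three are bounded by $C(1+d(t,0))^{-3}$.

Call $(P,\partial_1P,\partial_2P)(t)$ the *jet* of $P$ at $t$. The jets at zero of $\psi,\partial_1\psi,\partial_2\psi$ form a bounded matrix. Its determinant is $(2\pi)^4$ times the product of the two variances, so its inverse is bounded as well. Hence there are bounded linear combinations $\varphi_0,\varphi_1,\varphi_2$ of these functions whose jets at zero are the unit vectors.

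*Interpolation.* Let the targets be $\Delta$-separated, with $\Delta\ge2$, and let $t_i$ be a target nearest to $t$. All other targets are at distance at least $\Delta/2$ from $t$. At most $C(s/\Delta)^2$ of them are within distance $s\ge\Delta/2$. Therefore

$$\sum_{k\ne i}(1+d(t,t_k))^{-3}\le C\Delta^{-3}.\tag{19}$$

Given jets $v_k\in\mathbb C^3$ with entries bounded by $2\pi$, we seek

$$\tilde P(t)=\sum_k\sum_{a=0}^2\zeta_{k,a}\varphi_a(t-t_k)$$

with jet $v_k$ at each $t_k$. By (19), the matrix of this system differs from the identity by at most $C\Delta^{-3}$ in the $\ell_\infty$ operator norm. For large $\Delta$, it has a solution with $\|\zeta-v\|_\infty\le C\Delta^{-3}$.

By (19) again, $\tilde P$ and its scaled derivatives of order at most two are bounded by $C$. Also $L\int|\varphi_a|\le C$. Thus

$$\|\tilde P\|_{\mathcal T}^2\le\|\tilde P\|_\infty\,L\int|\tilde P|\le CK .$$

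On the set of points nearest to $t_i$, the function $\tilde P-\sum_av_{i,a}\varphi_a(\cdot-t_i)$ and its scaled derivatives of order at most two are bounded by $C\Delta^{-3}$. Its jet at $t_i$ is zero, and this set contains the unit ball around $t_i$. Taylor's theorem therefore gives, on this set,

$$\Big|\tilde P(t)-\sum_av_{i,a}\varphi_a(t-t_i)\Big|\le C\Delta^{-3}\rho(t).\tag{20}$$

*The two claims.* For the first claim, let $v_i$ be the jet of $\omega_i\psi$ at zero, and put $\eta=\tilde P$. Then $\eta(t_i)=\omega_i$ and $\sum_av_{i,a}\varphi_a=\omega_i\psi$. By (18) and (20), $|\eta|\le1-c_1\rho/2$ once $\Delta$ is at least an absolute constant $\Delta_0$.

For the second claim, let $v_i$ be the jet of $P$ at $t_i$. Bernstein's inequality bounds the scaled first and second derivatives of $P$ by $2\pi$ and $4\pi^2$. So $P-\tilde P$ is bounded, has bounded scaled second derivatives, and has zero jet at every target. Hence $|P-\tilde P|\le C\rho$. $\square$
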